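# Does the Volume of a Credal Set Add Up over Independent Repetitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of epistemic uncertainty is commonly required to be additive over independent experiments. We ask how the volume of a credal set behaves when an experiment is repeated $k$ times under strong independence. After the natural normalization, the volume is the $k$-th power of a D-optimality criterion times a correction $W_k$. We determine the growth of $W_k$ for every full-dimensional credal polytope and find exactly four regimes: $1$, $(\log k)^{1-1/p+o(1)}$ with $1<p<2$, $k^{1/4}\sqrt{\log k}$, and $\sqrt k$. In the last regime we obtain the exact constant, which is given by the largest entropy of an optimal design. As a consequence, the normalized log-volume of a credal set is additive over repetitions, even up to a bounded error, if and only if the set is a simplex.

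## 1 Introduction

A credal set is a convex set of probability distributions, and its size expresses how little a learner knows about the true one. Sale, Caprio and Hüllermeier [2023] test the volume, as a measure of this size, against a list of axioms. Their verdict is favorable for two labels and unfavorable for more.

One of the axioms, A6, demands additivity under independence. They verify it when the joint label space has at most two points and one marginal space is a single point. This leaves open what volume does in the situation the axiom was designed for. Suppose a learner predicts the credal set $\mathcal P$ for each of $k$ independent instances. *What is the volume of the joint credal set?*

**Contributions.** We answer this question asymptotically for all full-dimensional polytopes (Theorem 1). Existing methods locate the normalized volume only within a factor of order $\sqrt k$. We show that this factor hides four different growth laws, and give a finite-dimensional criterion that decides between them. For arbitrary credal sets, we deduce that additivity characterizes simplices (Corollary 1). Every binary credal set is a simplex, so some rescaling of volume is additive over repetitions for two labels. No injective rescaling is additive for three or more (Corollary 2).

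**Structure of the paper.** Section 2 sets up the problem. Section 3 identifies the leading term and reviews earlier work. Section 4 states the results, and Section 5 lists what remains open. All proofs are in Appendix A, and the classical theorems they use are in Appendix B.

## 2 Independent Repetitions

Throughout, a credal set on $d\ge2$ labels is a compact convex subset of the probability simplex $\Delta^{d-1}\subset\mathbb R^d$ with nonempty relative interior. Logarithms are natural.

**Definition 1** (Strong product; Couso et al. [1999])**.** The strong product of two credal sets is
$$\mathcal P\otimes\mathcal Q=\operatorname{conv}\{P\otimes Q:P\in\mathcal P,\ Q\in\mathcal Q\}.$$
We write $\mathcal P^{\otimes k}$ for the product of $k$ copies of $\mathcal P$. It is a credal set on $D=d^k$ labels.

To compare different label spaces, put
$$v(\mathcal P)=\frac{\operatorname{Vol}(\mathcal P)}{\operatorname{Vol}(\Delta^{d-1})},\qquad U(\mathcal P)=\frac1d\log v(\mathcal P).$$
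The following observation shows that $U$ is the right scale on which to ask for additivity.

**Proposition 1.** *If $\mathcal S$ is a simplex, then $U(\mathcal P\otimes\mathcal S)=U(\mathcal P)+U(\mathcal S)$ for every credal set $\mathcal P$.*

This covers binary credal sets and $\varepsilon$-contamination models.

## 3 The Additive Part of the Volume

**Definition 2** (Optimal design)**.** A design is a probability measure $\mu$ on $\mathcal P$. Put
$$M(\mu)=d\int PP^\top\,\mathrm d\mu(P),\qquad \delta(\mathcal P)=\max_\mu\,\big(\det M(\mu)\big)^{1/(2d)}.$$
A design attaining the maximum is called optimal.

This is the D-optimality criterion of experimental design. Equivalently, $\delta(\mathcal P)^d$ is the volume of the smallest centered ellipsoid containing $\mathcal P$, relative to the unit ball. We study the factor $W_k=W_k(\mathcal P)$ defined by
$$v(\mathcal P^{\otimes k})^{1/D}=\delta(\mathcal P)^k\,W_k,\qquad\text{that is,}\qquad U(\mathcal P^{\otimes k})=k\log\delta(\mathcal P)+\log W_k. \tag{1}$$

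The closest earlier work is by Szarek [2005] and Aubrun and Szarek [2006], and the normalization (1) is essentially theirs. They show that minimal ellipsoids tensorize. For tensor powers of a quantum state space, they obtain $c\le W_k\le C\sqrt{k\log k}$. Szarek remarks that the unbounded factor might be removable.

For a polytope, their argument gives
$$c\le W_k\le C\sqrt k. \tag{2}$$
The upper bound also follows from the theorem of Carl and Pajor [1988], which Sale et al. connect to their own results. We know of no improvement of (2).

Other work concerns different questions. Giladi et al. [2017] and Prochno [2026] estimate volumes for a fixed number of factors of growing dimension. Aubrun and Müller-Hermes [2021] study exponential rates of tensor norms. In the credal literature, Gonzalez-Garcia et al. [2026] propose measures of uncertainty but set the additivity axioms aside.

## 4 Growth of the Volume

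### 4.1 Four regimes for polytopes

Let $\mathcal P$ be a polytope. Its optimal designs are supported on its vertices. Let $H^\star$ be the largest Shannon entropy of an optimal design. We show in Appendix A.1 that $H^\star\ge\log d$.

If $H^\star=\log d$, the optimal design is unique, and it is uniform on the vertices of a simplex $\mathcal S\subseteq\mathcal P$. We then identify each point of $\mathcal P$ with its vector $b\in\mathbb R^d$ of barycentric coordinates with respect to $\mathcal S$. These vectors always satisfy $\|b\|_2\le1$.

**Theorem 1.** *Let $\mathcal P$ be a credal polytope on $d$ labels. Exactly one of the following holds as $k\to\infty$.*

1. *$\mathcal P$ is a simplex, and $W_k=1$ for all $k$.*

2. *$H^\star=\log d$, $\mathcal P\ne\mathcal S$, and all vertices outside $\mathcal S$ have $\|b\|_2<1$. Let $p\in(1,2)$ be the least exponent such that $\|b\|_p\le1$ for all vertices. Then*
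$$W_k=(\log k)^{1-1/p+o(1)}.$$

3. *$H^\star=\log d$, and some vertex outside $\mathcal S$ has $\|b\|_2=1$. Then, with positive constants depending on $\mathcal P$,*
$$c\,k^{1/4}\sqrt{\log k}\le W_k\le C\,k^{1/4}\sqrt{\log k}.$$

4. *$H^\star>\log d$. Then*
$$W_k=(1+o(1))\sqrt{\frac{4\pi}{e}\,(H^\star-\log d)\,k}.$$

Thus the Carl–Pajor bound has the right order precisely in regime 4. There, only about $e^{kH^\star}$ of the vertices of $\mathcal P^{\otimes k}$ contribute to its normalized volume. The exponent $1/4$ in regime 3 arises because a vertex outside $\mathcal S$ can be used in about $\sqrt k$ of the $k$ factors before the product design loses more than a constant factor in $\delta$.

**Example 1.** All four regimes occur with three labels. Take a small triangle $\mathcal S$ in the interior of $\Delta^2$. Let $\mathcal P_x$ be the convex hull of $\mathcal S$ and the point with barycentric coordinates $(x,x,1-2x)$.

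| Parameter | Regime | Growth of $W_k$ |
|---|---|---|
| $x=1/2$ | 1 | $1$ |
| $1/2<x<2/3$ | 2 | $(\log k)^{1-1/p+o(1)}$, where $2x^p+(2x-1)^p=1$ |
| $x=2/3$ | 3 | $k^{1/4}\sqrt{\log k}$ |
| $2/3<x\le1$ | 4 | $\sqrt k$ |

For $1/2<x\le2/3$ we have $v(\mathcal P_x)=2x\,v(\mathcal S)$ but $\delta(\mathcal P_x)=\delta(\mathcal S)$. Let $\mathcal Q$ be a triangle with $v(\mathcal S)<v(\mathcal Q)<v(\mathcal P_x)$. By (1), $v(\mathcal Q^{\otimes k})>v(\mathcal P_x^{\otimes k})$ for all large $k$. Repetition can therefore reverse the ranking of two credal sets by volume.

**Example 2.** Let $d\ge3$, and let $\mathcal P$ be a small total variation ball around an interior distribution $P_0$. Its $d(d-1)$ vertices $P_0+r(e_i-e_j)$ are permuted transitively by linear symmetries, so the uniform design is optimal. Hence $W_k^2\sim(4\pi/e)\,k\log(d-1)$.

### 4.2 Volume is additive only for simplices

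The next two statements concern arbitrary credal sets.

**Corollary 1.** *For every credal set, $U(\mathcal P^{\otimes k})/k\to\log\delta(\mathcal P)$. If $\mathcal P$ is not a simplex, there is $\alpha>0$ such that $W_k\ge(\log k)^\alpha$ for all large $k$. In particular, $U(\mathcal P^{\otimes k})-ku$ is bounded for some $u\in\mathbb R$ if and only if $\mathcal P$ is a simplex.*

One might hope to restore A6 by transforming the volume in a way that depends on the number of labels. This is impossible outside the binary case.

**Corollary 2.** *Fix $d\geq2$. There are injective functions $f_m:(0,1]\to\mathbb R$ such that*
$$f_{d^k}\big(v(\mathcal P^{\otimes k})\big)=k\,f_d\big(v(\mathcal P)\big)$$
*for all $k$ and all credal sets $\mathcal P$ on $d$ labels if and only if $d=2$.*

## 5 Conclusion

Over many independent repetitions, the leading term of the log-volume is governed by the D-optimality criterion. The deviation from additivity is unbounded for every credal set other than a simplex, and for polytopes it follows one of four laws.

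We have not determined the $o(1)$ in regime 2 or the constant in regime 3. For credal sets that are not polytopes, we have proved only the two corollaries.

## References

- S. Artstein-Avidan, K. Einhorn, D. Florentin, Y. Ostrover. On Godbersen's conjecture. *Geom. Dedicata* 178, 2015.
- G. Aubrun, A. Müller-Hermes. Asymptotic tensor powers of Banach spaces. arXiv:2110.12828, 2021.
- G. Aubrun, S. Szarek. Tensor products of convex sets and the volume of separable states on N qudits. *Phys. Rev. A* 73, 022109, 2006.
- B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.
- I. Couso, S. Moral, P. Walley. Examples of independence for imprecise probabilities. *ISIPTA*, 1999.
- O. Giladi, J. Prochno, C. Schütt, N. Tomczak-Jaegermann, E. Werner. On the geometry of projective tensor products. *J. Funct. Anal.* 273, 2017.
- E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 1989.
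- X. Gonzalez-Garcia et al. Quantification of credal uncertainty: a distance-based approach. arXiv:2603.27270, 2026.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- J. Prochno. Cyclic group tensors and the volume ratio of projective tensor products. arXiv:2610.29524, 2026.
- Y. Sale, M. Caprio, E. Hüllermeier. Is the volume of a credal set a good measure for epistemic uncertainty? *UAI*, 2023. arXiv:2306.09586.
- L. Santaló. Un invariante afín para los cuerpos convexos del espacio de n dimensiones. *Portugal. Math.* 8, 1949.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- S. Szarek. The volume of separable states is super-doubly-exponentially small. arXiv:quant-ph/0310061; *Phys. Rev. A* 72, 032304, 2005.

## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^D$, and $\gamma$ for the standard Gaussian measure. Put $\kappa=\sqrt{2\pi/e}$. Positive constants $c,C$ may change from line to line and never depend on $k$.

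### A.1 Normalization

For a convex body $K$ in an affine hyperplane of $\mathbb R^D$ that misses the origin, put
$$\hat K=\operatorname{conv}(K\cup\{0\}),\qquad v(K)=D!\operatorname{vol}(\hat K).$$
This extends the definition in Section 2, and $v(TK)=|\det T|\,v(K)$ for invertible linear $T$.

Let $M$ be the optimal matrix of $\mathcal P$, and set $A=M^{-1/2}\mathcal P$ and $K=A^{\otimes k}$. Since $\det\big((M^{1/2})^{\otimes k}\big)=\delta(\mathcal P)^{kD}$, we have
$$W_k=v(K)^{1/D}.$$

By Theorem B.1, $A$ lies in the unit ball. The optimal designs correspond exactly to the probability measures on $A$ with
$$\int aa^\top\,\mathrm d\mu=I/d. \tag{3}$$
Taking traces shows that they are supported on unit vectors, which are extreme points of $A$. Evaluating (3) at a unit vector $a$ gives $\mu(\{a\})\le1/d$.

For a polytope it follows that $H(\mu)\ge\log d$. Equality holds only if $\mu$ is uniform on $d$ vectors, which are then orthonormal by (3). If $H^\star=\log d$, strict concavity of entropy makes the optimal design unique. After an orthogonal change of coordinates its support is $e_1,\dots,e_d$. Then $A\subset\{\sum_l x_l=1\}$, and coordinates are barycentric coordinates.

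If $\mathcal P$ is a simplex, then $K=\Delta^{D-1}$ and $W_k=1$. This proves part 1 of Theorem 1.

For a polytope $A$, let $N$ be the number of vertices. Call a vertex *unit* if $|a|=1$ and *short* otherwise. Since $A$ contains no pair $\pm a$, there is $\theta\in(0,1)$ that bounds both the norms of short vertices and $|\langle a,a'\rangle|$ for distinct unit vertices.

We identify a $k$-tuple of vertices with its tensor product $a$, so that $K$ is the convex hull of the tuples. When $H^\star=\log d$, at most $D(Nk)^n$ tuples have exactly $n$ entries outside $\{e_1,\dots,e_d\}$.

### A.2 Three lemmas on volume

**Lemma 1.** *If $E\subset\mathbb R^D$ satisfies $\gamma(E)\ge e^{-o(D)}$, then $\operatorname{vol}(E)^{1/D}\ge\sqrt{2\pi e}-o(1)$.*

*Proof.* Fix $\eta\in(0,1)$. The ball of radius $(1-\eta)\sqrt D$ has Gaussian measure at most $e^{-cD}$. Outside it, the density is at most $(2\pi)^{-D/2}e^{-(1-\eta)^2D/2}$. So for large $D$,
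$$\operatorname{vol}(E)\ge\tfrac12\gamma(E)(2\pi)^{D/2}e^{(1-\eta)^2D/2}.$$
Take $D$-th roots and let $\eta\to0$. ∎

The next lemma is the argument of Gluskin [1989], with the constant kept.

**Lemma 2.** *Let $V\subset\mathbb R^D\setminus\{0\}$ be finite, let $T$ be invertible, and suppose $|Ta|\le t$ on $V$. If*
$$\sum_{a\in V}\exp\Big(-\frac{t^2}{2|Ta|^2}\Big)=o(D),$$
*then $\big(D!\operatorname{vol}\operatorname{conv}(\pm V)\big)^{1/D}\le(\kappa+o(1))\,t\,|\det T|^{-1/D}$.*

*Proof.* We may assume that $T=I$ and that $V$ spans. Let $L=\operatorname{conv}(\pm V)$. The body $tL^\circ$ is the intersection of the slabs $\{y:|\langle a,y\rangle|\le t\}$.

Each slab has Gaussian measure at least $1-u_a$, where $u_a=e^{-t^2/(2|a|^2)}\le e^{-1/2}$. In this range $1-u_a\ge e^{-2u_a}$. Theorem B.2 therefore gives $\gamma(tL^\circ)\ge e^{-o(D)}$. Now apply Lemma 1 and Theorem B.3, using $\operatorname{vol}(B)^{2/D}\sim2\pi e/D$ and $(D!)^{1/D}\sim D/e$. ∎

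The third lemma absorbs small Euclidean errors. Inequality (4) in its proof is of Rogers–Shephard type and also follows from Artstein-Avidan et al. [2015].

**Lemma 3.** *For $K=A^{\otimes k}$ and $\alpha,\eta>0$,*
$$\operatorname{vol}\big(\alpha\hat K+\eta D^{-1/2}B\big)\le\big(\sqrt{\alpha+\eta}+\sqrt\eta\big)^{2D}\operatorname{vol}(\hat K).$$

*Proof.* Tensoring (3) gives $\max_{a\in K}\langle a,y\rangle^2\ge|y|^2/D$ for all $y$. Hence $D^{-1/2}B\subset\operatorname{conv}(\pm K)\subset\hat K-\hat K$. The set in question thus lies in $(\alpha+\eta)\hat K-\eta\hat K$. It suffices to show that, for every convex body $L$ and $r>0$,
$$\operatorname{vol}(L-r^2L)\le(1+r)^{2D}\operatorname{vol}(L). \tag{4}$$

Put $\lambda=r/(1+r)$, and let $z=(1-\lambda)(x-r^2x')$ with $x,x'\in L$. For each $w\in L$, the point $y=\lambda x'+(1-\lambda)w$ lies in $L$, and so does $z+ry=(1-\lambda)x+\lambda w$. Therefore
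$$\operatorname{vol}(L)^2=\int\operatorname{vol}\{y\in L:z+ry\in L\}\,\mathrm dz\ge(1-\lambda)^{2D}\operatorname{vol}(L-r^2L)\operatorname{vol}(L).\qquad∎$$

### A.3 Lower bounds in regimes 3 and 4

We construct a random point of a slight dilate of $\hat K$ that is almost an affine function of a Gaussian vector. The error is controlled by a second moment computation.

**Lemma 4.** *Let $\mu_k$ be probability measures on the unit vertices of $A$ such that*
$$\Gamma_k=d\int aa^\top\mathrm d\mu_k-I=O(k^{-1/2}).$$
*Let $L_k=O(k)$ satisfy $L_k/\log^2k\to\infty$. Suppose that, for large $k$,*

- *(i) $\big(d\iint|\langle a,a'\rangle|^3\,\mathrm d\mu_k\,\mathrm d\mu_k\big)^k\le e^{-c\sqrt k}$;*
- *(ii) the tuples whose $\mu_k^{\otimes k}$-mass exceeds $e^{-L_k}/D$ have total mass at most $e^{-c\sqrt k}$.*

*Then $W_k\ge(\kappa-o(1))\sqrt{2L_k}\,\det(I+\Gamma_k)^{k/d}$.*

*Proof.* Fix $\eta\in(0,1/2)$ and put $t^2=2(1-\eta)L_k$. Let $\nu$ be the restriction of $\mu_k^{\otimes k}$ to the tuples of mass at most $e^{-L_k}/D$.

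For a standard normal variable $g$, put $Q=\Pr(g>t)$. For $t\ge1$ we have $Q\ge e^{-t^2/2}/(2t\sqrt{2\pi})$. Expand in orthonormal Hermite polynomials:
$$h(s):=\frac{\mathbf 1\{s>t\}}{Q}=1+\tau s+r(s),\qquad r=\sum_{j\ge2}c_jH_j.$$
Here $\tau=\mathbb E[g\mid g>t]\in[t,2t]$. For a standard Gaussian vector $G\in\mathbb R^D$, define
$$z=\int h(\langle a,G\rangle)\,a\,\mathrm d\nu(a)=m+\tau\Sigma_\nu G+R,$$
where $m=\int a\,\mathrm d\nu$, $\Sigma_\nu=\int aa^\top\mathrm d\nu$ and $R=\int r(\langle a,G\rangle)\,a\,\mathrm d\nu$.

*Step 1: the nonlinear part is small.* Write $\rho=\langle a,a'\rangle$ and $\psi(\rho)=\sum_{j\ge2}c_j^2\rho^j$. Then
$$\mathbb E|R|^2=\iint\rho\,\psi(\rho)\,\mathrm d\nu\,\mathrm d\nu.$$
If $X,Y$ are standard normal with correlation $t^{-2}$, then
$$\psi(t^{-2})\le\mathbb E\,h(X)h(Y)\le\frac{\Pr(X+Y>2t)}{Q^2}\le\frac{e^{-t^2/(1+t^{-2})}}{Q^2}\le Ct^2.$$
Since $\psi$ has nonnegative coefficients and no terms of degree below two, $|\psi(\rho)|\le Ct^6\rho^2$ for $|\rho|\le t^{-2}$. For every $\rho$ we also have $|\psi(\rho)|\le\mathbb Eh(g)^2=1/Q\le Cte^{t^2/2}$.

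If $|\rho|>t^{-2}$, the two tuples differ in at most $2\log t/\log(1/\theta)=O(\log k)$ positions. Given $a$, this leaves $e^{O(\log^2k)}$ choices of $a'$, each of $\nu$-mass at most $e^{-L_k}/D$. Using (i) for the remaining pairs, we obtain
$$D\,\mathbb E|R|^2\le Ct^6e^{-c\sqrt k}+Ct\,e^{t^2/2-L_k+O(\log^2k)}\longrightarrow0.$$

*Step 2: the linear part.* Let $\Sigma=\big((I+\Gamma_k)/d\big)^{\otimes k}$ be the second moment matrix of $\mu_k^{\otimes k}$. Both $\Sigma_\nu$ and $\Sigma-\Sigma_\nu$ are positive semidefinite, so
$$\operatorname{tr}\big((\Sigma-\Sigma_\nu)^2\big)\le\operatorname{tr}\big(\Sigma(\Sigma-\Sigma_\nu)\big)=\int\langle\Sigma a,a\rangle\,\mathrm d(\mu_k^{\otimes k}-\nu).$$
By Cauchy–Schwarz and (ii), this is at most
$$\frac{e^{-c\sqrt k/2}}{D}\Big(\int\big(1+\langle\Gamma_ka,a\rangle\big)^2\,\mathrm d\mu_k\Big)^{k/2}.$$
Since $\operatorname{tr}\Gamma_k=0$, the inner integral is at most $1+2\operatorname{tr}(\Gamma_k^2)/d+\|\Gamma_k\|^2=1+O(1/k)$. Together with Step 1, this gives
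$$D\,\mathbb E|z-m-\tau\Sigma G|^2\longrightarrow0.$$

*Step 3: volume.* The total weight $Z=\int h(\langle a,G\rangle)\,\mathrm d\nu$ has mean at most $1$, and $z\in Z\hat K$. By Markov's inequality, $Z\le1+\eta$ with probability at least $\eta/(1+\eta)$. So for large $k$, with probability at least $\eta/3$,
$$m+\tau\Sigma G\in(1+\eta)\hat K+\eta D^{-1/2}B.$$
Lemmas 1 and 3 now give
$$\operatorname{vol}(\hat K)^{1/D}\ge\frac{\tau(\det\Sigma)^{1/D}\big(\sqrt{2\pi e}-o(1)\big)}{(\sqrt{1+2\eta}+\sqrt\eta)^2}.$$
Finally, use $(\det\Sigma)^{1/D}=\det(I+\Gamma_k)^{k/d}/D$ and $(D!)^{1/D}\ge D/e$, and let $\eta\to0$. ∎

**Regime 4.** Take $\mu_k=\mu$, an optimal design of entropy $H^\star$. Then $\Gamma_k=0$ and $d\iint\langle a,a'\rangle^2\,\mathrm d\mu\,\mathrm d\mu=1$. The support has more than $d$ points, so it contains a pair with $0<|\langle a,a'\rangle|<1$. This gives (i).

For small fixed $\varepsilon>0$, Hoeffding's inequality applied to $\sum_i\log\mu(\{a_i\})$ gives (ii) with $L_k=k(H^\star-\log d-\varepsilon)$. Letting $\varepsilon\to0$,
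$$\liminf_k W_k^2/k\ge2\kappa^2(H^\star-\log d)=\frac{4\pi}e(H^\star-\log d).$$

**Regime 3.** Let $b$ be a unit vertex other than $e_1,\dots,e_d$, and put $\varepsilon=k^{-1/2}$. Let $\mu_k$ give mass $\varepsilon$ to $b$ and mass $(1-\varepsilon)/d$ to each $e_l$.

Then $\Gamma_k=\varepsilon(d\,bb^\top-I)$ is traceless, so $\det(I+\Gamma_k)=1-O(1/k)$. Next,
$$d\iint|\langle a,a'\rangle|^3\,\mathrm d\mu_k\,\mathrm d\mu_k=1-2\varepsilon\big(1-\|b\|_3^3\big)+O(\varepsilon^2).$$
Since $\|b\|_3<\|b\|_2=1$, condition (i) holds.

A tuple with $j$ entries equal to $b$ has mass at most $(d\varepsilon)^j/D$. By Chernoff's bound, $j\ge\sqrt k/2$ outside a set of mass $e^{-\sqrt k/8}$. So (ii) holds with $L_k=\frac12\sqrt k\log(\sqrt k/d)$. Lemma 4 gives $W_k\ge ck^{1/4}\sqrt{\log k}$.

### A.4 Upper bounds in regimes 3 and 4

For a symmetric $d\times d$ matrix $F$, let $F^{[k]}$ be the sum over $i\le k$ of $F$ acting on the $i$-th tensor factor. Write $\bar a=a/|a|$. Diagonalizing $F$ gives two facts.

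- **(S1)** A uniformly chosen eigenvalue of $F^{[k]}$ is a sum of $k$ independent, uniformly chosen eigenvalues of $F$.
- **(S2)** For a tuple $a$ and any function $f$, we have $\langle f(F^{[k]})\bar a,\bar a\rangle=\mathbb Ef(X_1+\dots+X_k)$. Here the $X_i$ are independent, $|X_i|\le\|F\|$, and $\mathbb EX_i=\langle F\bar a_i,\bar a_i\rangle$.

In both regimes we apply Lemma 2 to the set $V$ of all tuples, noting that $\hat K\subset\operatorname{conv}(\pm V)$.

**Regime 4.** Fix $\varepsilon>0$. Call a tuple *$\eta$-regular* if at most $\eta k$ of its entries are short and
$$\Big\|\frac1k\sum_i\bar a_i\bar a_i^\top-\frac Id\Big\|_{\mathrm{HS}}\le\eta.$$
As $\eta\to0$, every limit of empirical distributions of regular tuples satisfies (3). By compactness, we can fix $\eta>0$ so that all these empirical distributions have entropy at most $H^\star+\varepsilon$. There are then at most $(k+1)^Ne^{k(H^\star+\varepsilon)}$ regular tuples.

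Choose an orthonormal basis $(F_l)$ of the traceless symmetric matrices; it has fewer than $d^2$ elements. Let $E$ be the span of all eigenvectors, of all the $F_l^{[k]}$, whose eigenvalue has modulus at least $\eta k/(2d)$. By (S1) and Hoeffding's inequality, $\dim E\le CDe^{-ck}$.

Let $T$ be the identity on $E^\perp$ and multiplication by $1/D$ on $E$. Then $\|T\|\le1$ and $(\det T)^{1/D}\to1$.

Consider an irregular tuple $a$. If it has more than $\eta k$ short entries, then $|a|\le\theta^{\eta k}$. Otherwise $|\sum_i\langle F_l\bar a_i,\bar a_i\rangle|\ge\eta k/d$ for some $l$. In that case (S2) and Hoeffding's inequality give $\operatorname{dist}(\bar a,E)\le e^{-ck}$. Either way, $|Ta|\le Ce^{-ck}$.

With $t^2=2k(H^\star-\log d+2\varepsilon)$, the sum in Lemma 2 is at most
$$(k+1)^NDe^{-\varepsilon k}+N^k\exp(-ce^{ck})=o(D).$$
Hence $W_k\le(\kappa+o(1))t$. Letting $\varepsilon\to0$ completes part 4.

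**Regime 3.** Let $\mathcal B$ be the set of unit vertices other than $e_1,\dots,e_d$. No convex combination $\sum_{b\in\mathcal B}\lambda_bbb^\top$ is diagonal. Indeed, suppose one equals $\operatorname{diag}(w)$. For small $\varepsilon$, the masses $\varepsilon\lambda_b$ on $b$ and $1/d-\varepsilon w_l$ on $e_l$ would form a second optimal design, contradicting uniqueness.

By separation, there is a symmetric $F$ with zero diagonal such that $\langle Fb,b\rangle\ge1$ for all $b\in\mathcal B$. Put
$$T=\big(I+(F^{[k]})^2/k\big)^{-1/2}.$$
By (S1) and Jensen's inequality, $(\det T)^{1/D}\ge(1+\|F\|^2)^{-1/2}$.

Let $a$ have $j$ entries in $\mathcal B$ and $i$ short entries, and put $n=i+j$. By (S2),
$$|Ta|^2\le\theta^{2i}\,\mathbb E(1+Y^2)^{-1},$$
where $Y$ has variance at most $\|F\|^2$ and mean $m\ge(j-\|F\|i)/\sqrt k$. Chebyshev's inequality gives $\mathbb E(1+Y^2)^{-1}\le C/(1+|m|)$. Also $\theta^{-2i}\ge1+ci$ and $n/\sqrt k\le|m|+Ci$. Therefore
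$$|Ta|^{-2}\ge c\,(1+i+|m|)\ge c\,\big(1+n/\sqrt k\big).$$

Take $t^2=C_1\sqrt k\log k$ with $C_1$ large. The sum in Lemma 2 is then at most
$$D\sum_{n\ge0}(Nk)^n\,k^{-3(\sqrt k+n)}=o(D).$$
Hence $W_k\le Ct$, which completes part 3.

### A.5 Regime 2

A vertex $b$ outside $\mathcal S$ has coordinate sum one and a negative coordinate. So $\|b\|_1>1>\|b\|_2$, and $\|b\|_q$ is strictly decreasing in $q$. Thus $1<p<2$, and some such vertex has $\|b\|_p=1$.

**Upper bound.** Fix $q\in(p,2)$. There is $\vartheta\in(0,1)$ such that every tuple with $n$ entries outside $\mathcal S$ has $\|a\|_q^q\le\vartheta^n$. Put $\lambda=(\log k)^{-1/q}$ and $u=(\log k)^{1-1/q}$.

Split $a=a'+a''$, where $a'$ consists of the coordinates of modulus greater than $\lambda$. Then
$$\|a'\|_1\le\lambda^{1-q}=u,\qquad|a''|^2\le\lambda^{2-q}\vartheta^n=u^2\vartheta^n/\log k.$$
For large $k$, we have $a''=0$ when $n=0$. Let $V$ consist of the $D$ coordinate vectors multiplied by $u$, together with all nonzero $a''$. Then $\hat K\subset2\operatorname{conv}(\pm V)$.

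Take $T=I$ and $t=\omega u$, where $\omega=\log\log k$. The sum in Lemma 2 is at most
$$De^{-\omega^2/2}+D\sum_{n\ge1}(Nk)^n\,k^{-\omega^2\vartheta^{-n}/2}.$$
This is $o(D)$ because $\vartheta^{-n}\ge cn$. So $W_k\le C(\log k)^{1-1/q}\log\log k$ for every $q\in(p,2)$.

**Lower bound.** Here we replace the Gaussian vector by a uniform point of a cube, and the weight $h$ by a Riesz product.

Take a vertex $b\notin\mathcal S$ with $\|b\|_p=1$. The probability vector $(|b_l|^p)_l$ has entropy $\chi>0$. Fix $\varepsilon\in(0,\chi)$ and put
$$j=\Big\lfloor\frac{\log(\frac18\log k)}{\chi+\varepsilon}\Big\rfloor,\qquad\beta=b^{\otimes j},$$
$$\mathcal T=\big\{w\in[d]^j:e^{-j(\chi+\varepsilon)}\le|\beta_w|^p\le e^{-j(\chi-\varepsilon)}\big\}.$$
Then $\#\mathcal T\le\frac18\log k$. By the law of large numbers, $\sum_{w\in\mathcal T}|\beta_w|^p\ge1/2$ for large $k$. Consequently
$$\tau:=\sum_{w\in\mathcal T}|\beta_w|\ge\tfrac12e^{j(\chi-\varepsilon)(1-1/p)}\ge c\,(\log k)^{(1-1/p)\frac{\chi-\varepsilon}{\chi+\varepsilon}}. \tag{5}$$

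Index the coordinates of $\mathbb R^D$ by words $x\in[d]^k$, and let $G$ be uniform on $[-1,1]^D$. Choose $n=\lfloor k/j\rfloor$ disjoint blocks $J_1,\dots,J_n\subset[k]$ of size $j$. For a word $y$ on the complement of $J_i$, let $(w,y)$ be the word obtained by inserting $w$ at $J_i$. Define
$$a_{i,y}=\sum_w\beta_we_{(w,y)}\in K,\qquad h_{i,y}=\prod_{w\in\mathcal T}\big(1+\operatorname{sgn}(\beta_w)G_{(w,y)}\big).$$
Each $h_{i,y}$ has mean one and lies in $[0,2^{\#\mathcal T}]$. Let $z$ be the average of $h_{i,y}a_{i,y}$ over all $nd^{k-j}$ pairs $(i,y)$. By Markov's inequality, $z\in2\hat K$ with probability at least $1/2$.

Now choose $x\in[d]^k$ uniformly and independently of $G$. Then
$$Dz_x=\frac1n\sum_{i=1}^n\xi_i,\qquad\xi_i=d^j\,\beta_{x|J_i}\,h_{i,\,x|J_i^c}.$$
For different $i$, the sets of words agreeing with $x$ outside $J_i$ meet only in $x$. So given $x$ and $G_x$, the $\xi_i$ are independent, and the law of $\xi_i$ depends only on $x|J_i$ and $G_x$. The restrictions $x|J_i$ are independent, uniform, and independent of $G_x$. Hence, given $G_x$ alone, the $\xi_i$ are independent and identically distributed, with
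$$\mathbb E[\xi_i\mid G_x]=\sum_w\beta_w+G_x\sum_{w\in\mathcal T}|\beta_w|=1+\tau G_x.$$

Since $|\xi_i|\le d^j2^{\#\mathcal T}$ and $j=O(\log\log k)$, we get
$$D\,\mathbb E\Big|z-\frac{\mathbf 1+\tau G}{D}\Big|^2=\mathbb E(Dz_x-1-\tau G_x)^2\le\frac{d^{2j}4^{\#\mathcal T}}{n}\longrightarrow0.$$
So for large $k$, with probability at least $1/3$,
$$(\mathbf 1+\tau G)/D\in2\hat K+D^{-1/2}B.$$
The set on the right therefore has volume at least $\frac13(2\tau/D)^D$. Lemma 3 gives $W_k\ge c\tau$. Letting $\varepsilon\to0$ in (5) completes part 2, and with it the proof of Theorem 1. ∎

### A.6 The remaining statements

**Proof of Proposition 1.** Let $\mathcal P$ and $\mathcal S$ have $d$ and $n$ labels. Write $\mathcal S=T\Delta^{n-1}$ with $T$ linear, so that $|\det T|=v(\mathcal S)$.

For any credal set, $v$ is the integral of $e^{-\sum_lx_l}$ over the cone it generates. The cone over $\mathcal P\otimes\Delta^{n-1}$ is the Cartesian product of $n$ copies of the cone over $\mathcal P$. Hence $v(\mathcal P\otimes\Delta^{n-1})=v(\mathcal P)^n$. Applying $I\otimes T$ gives $v(\mathcal P\otimes\mathcal S)=v(\mathcal P)^nv(\mathcal S)^d$. ∎

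**Proof of Corollary 1.** The simplex case is part 1 of Theorem 1, so suppose $\mathcal P$ is not a simplex.

By Carathéodory's theorem, $\mathcal P$ has a finitely supported optimal design. Its support consists of at least $d$ extreme points of $\mathcal P$. Adding one further extreme point if necessary, we obtain a polytope $\mathcal Q\subseteq\mathcal P$ that is not a simplex and has $\delta(\mathcal Q)=\delta(\mathcal P)$. Then $W_k(\mathcal P)\ge W_k(\mathcal Q)$, and Theorem 1 gives the lower bound.

For any credal polytope $\mathcal Q'\supseteq\mathcal P$, Theorem 1 also gives $\limsup_kU(\mathcal P^{\otimes k})/k\le\log\delta(\mathcal Q')$. Let $\mathcal Q'$ tend to $\mathcal P$ in the Hausdorff metric. Moving the points of a design by at most $\varepsilon$ changes $M(\mu)$ by $O(\varepsilon)$, so $\delta(\mathcal Q')\to\delta(\mathcal P)$. This proves the limit.

Finally, if $U(\mathcal P^{\otimes k})-ku$ were bounded, then $u=\log\delta(\mathcal P)$. By (1), $W_k$ would be bounded, a contradiction. ∎

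**Proof of Corollary 2.** For $d=2$, take $f_m(s)=(\log s)/m$ and apply Proposition 1.

For $d\ge3$, choose a credal set $\mathcal P$ that is not a simplex, and a simplex $\mathcal S$ on $d$ labels with $v(\mathcal S)=v(\mathcal P)$. Injectivity would force $v(\mathcal P^{\otimes k})=v(\mathcal S^{\otimes k})$ for all $k$. Then $U(\mathcal P^{\otimes k})=kU(\mathcal S)$, contradicting Corollary 1. ∎

## Appendix B: Classical Results

**Theorem B.1** (Kiefer and Wolfowitz [1960])**.** *Let $\mathcal P\subset\mathbb R^d$ be compact and span $\mathbb R^d$. All designs maximizing $\det M(\mu)$ have the same matrix $M$. A design with invertible $M(\mu)$ is optimal if and only if $x^\top M(\mu)^{-1}x\le1$ for all $x\in\mathcal P$.*

**Theorem B.2** (Šidák [1967])**.** *For finitely many origin-symmetric slabs $S_i\subset\mathbb R^D$, one has $\gamma(\bigcap_iS_i)\ge\prod_i\gamma(S_i)$.*

**Theorem B.3** (Blaschke; Santaló [1949])**.** *If $L\subset\mathbb R^D$ is an origin-symmetric convex body with polar $L^\circ$, then $\operatorname{vol}(L)\operatorname{vol}(L^\circ)\le\operatorname{vol}(B)^2$.*
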